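# Second order conditions for feedback Nash equilibria in bang–bang games with simple switchings

Claude

*Autonomous unpublished manuscript*

**Abstract:** The adjoint equations of a feedback Nash equilibrium contain unknown derivatives of the rivals' strategies. We complete them to a finite closed system along bang–bang trajectories on which one player switches at a time. The games have smooth data, controls appearing linearly, polyhedral control sets, a fixed final time and a free final state. If the players switch in $r$ turns, the system consists of linear differential equations with algebraic jumps for derivatives of the value functions up to order $r+1$. Barring ties in the minimum and Legendre conditions, it decides whether the trajectory is generated by a stable equilibrium. This means a local equilibrium that is Lipschitz stable at the trajectory and whose strategies are locally constant away from their own switching points. When the test is passed, the plays of such an equilibrium are locally unique. The order $r+1$ cannot be lowered when $r$ explicit vectors are nonzero, and the decision problem is #P-hard for two players. In zero-sum games, order two suffices.

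**Keywords:** bang–bang control, differential games, feedback Nash equilibrium, second order conditions, jump conditions.

## 1. Introduction

Second order conditions for bang–bang controls of a single decision maker are well developed, see Milyutin, Osmolovskii (1998), Agrachev, Stefani, Zezza (2002) and Noble, Schättler (2002). Building on Osmolovskii, Lempio (2002), Maurer, Osmolovskii (2003) reduced their verification to a computation along one trajectory. One integrates a linear equation for a matrix $Q$, applies a rank one jump at each switching point, and checks signs.

We know of no comparable test for nonzero-sum games in feedback strategies. The difficulty goes back to Starr, Ho (1969) and Case (1969): the adjoint equation of each player contains derivatives of the other strategies, which the minimum principle does not determine. Verification theorems, such as that of Stalford, Leitmann (1973), presuppose a solution of a system of Hamilton–Jacobi equations. For smooth Hamiltonians this system is typically ill posed in more than one space dimension, see Bressan, Shen (2004) and Bressan (2011).

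For bang–bang games, Olsder (2002) studied two examples and pointed out the lack of general conditions for existence and uniqueness of feedback solutions. Cardaliaguet, Plaskacz (2003) analyzed a game on the line. Hamadène, Mu (2014) treat stochastic bang–bang games, and Kunisch, Schröder (2026) develop a local regularity theory for zero-sum games. Two mechanisms used below have precedents. Adjoint variables jump at a rival's switching in the regime switching games of Long et al. (2017). In discrete time, backward induction produces higher derivatives of the strategies, see Laine et al. (2023).

We give a test for any number of players, states and switchings, provided that the players switch one at a time and the final state is free. The link with Maurer, Osmolovskii (2003) is that the vector in their jump condition is normal to the switching surface. It therefore determines the jumps of the rivals' adjoint variables. Thus the second order data of one player enter the first order conditions of the others, and each change of the switching player costs one derivative.

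Section 2 defines the games and the class of stable equilibria. Section 3 shows that the test is sufficient and, barring ties, necessary. It also gives local uniqueness, smooth sensitivity, and a global equilibrium when the test is passed for every final state and the dynamics grow at most linearly. Section 4 reduces the test to linear differential equations, determines its order and proves the hardness result. Section 5 shows that uniqueness fails in a class of games once simultaneous switchings are admitted. Section 6 works out an example.

## 2. Bang–bang differential games

### 2.1. Games with controls appearing linearly

Players $i=1,\dots,N$ act on a state $x\in\mathbb R^n$ on a fixed interval $[t_0,T]$:
$$
\dot x=f(t,x,u)=a(t,x)+\sum_{i=1}^N B_i(t,x)u_i,\qquad u_i\in U_i. \tag{1}
$$
Player $i$ minimizes $J_i=g_i(x(T))$. The functions $a,B_i,g_i$ are of class $C^\infty$, the sets $U_i$ are compact convex polyhedra, and $U=U_1\times\dots\times U_N$. Integral costs with integrands affine in $u$ are included by adding state variables.

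A *position* is a pair $z=(t,x)$. The vector field $F(u)=\partial_t+f(t,x,u)\partial_x$ acts on functions of $z$, and $e^{\vartheta F}$ denotes the flow of $F$. Gradients are row vectors, and an asterisk denotes transposition.

### 2.2. Simple trajectories and turns

**Definition 2.1.** A solution $\mathcal T=(\hat x,\hat u)$ of (1) is *simple* if there are times $t_0=\tau_0<\tau_1<\dots<\tau_{s+1}=T$ such that:

- on $(\tau_k,\tau_{k+1})$ the control $\hat u$ equals a vertex $u^k$ of $U$;
- for $1\le k\le s$, the vertices $u^{k-1}$ and $u^k$ differ only in the component of one player $i_k$, and the segment $E_k=[u^{k-1}_{i_k},u^k_{i_k}]$ is an edge of $U_{i_k}$.

A *turn* is a maximal sequence of consecutive switchings of the same player. We number the turns $1,\dots,r$ in the order of time and let $r_k$ be the number of the turn containing $\tau_k$.

Let $\Gamma$ be the graph of $\hat x$ and $\Gamma_k$ its part over $[\tau_k,\tau_{k+1}]$. Put $z_k=(\tau_k,\hat x(\tau_k))$ and $F_k=F(u^k)$. The symbol $[\,\cdot\,]^k$ denotes the right limit minus the left limit at $\tau_k$ along $\mathcal T$.

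### 2.3. Stable feedback equilibria

A *feedback* is any map $\varphi=(\varphi_1,\dots,\varphi_N):\mathcal O\to U$ on a relatively open subset $\mathcal O$ of $[t_0,T]\times\mathbb R^n$. Consider a solution of (1) on a subinterval, with measurable control and with graph in $\mathcal O$. It is an *$i$-deviation* if $u_j(t)=\varphi_j(t,x(t))$ a.e. for all $j\ne i$. It is a *play* if this holds for all $j$.

Plays and deviations *from $z$* start at $z$ and reach the time $T$. A play from $z$ is an *equilibrium play* if, for every $i$, it minimizes $J_i$ among the $i$-deviations from $z$.

**Definition 2.2.** A feedback on a neighborhood of $\Gamma$ is a *stable equilibrium generating $\mathcal T$* if:

- **(E1)** from every $z=(t,x)$ near $\Gamma$ there is an equilibrium play $(x^z,u^z)$;
- **(E2)** these plays satisfy $\|u^z-\hat u\|_{L^1(t,T)}\le C|x-\hat x(t)|$;
- **(E3)** each $\varphi_i$ is constant near every point of $\Gamma$ that is not a switching point of player $i$.

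As for a strong minimum, deviations are restricted only by the requirement that the state remain in $\mathcal O$. For vertex-valued feedbacks, (E3) says that $\varphi_i$ is continuous wherever $\hat u_i$ is. By (E2), the constants in (E3) are the values of $\hat u_i$. No regularity is assumed of the value functions, or of $\varphi_i$ near its own switching points.

## 3. Necessary and sufficient conditions

### 3.1. The backward test

Fix a simple trajectory $\mathcal T$. Near $\Gamma_s$, let $V_i^s$ solve
$$
F_sV_i^s=0,\qquad V_i^s(T,\cdot)=g_i .
$$
Suppose that smooth functions $V_i^k$ with $F_kV_i^k=0$ have been constructed near $\Gamma_k$. On $[\tau_k,\tau_{k+1}]$ put
$$
\psi_i(t)=\partial_xV_i^k(t,\hat x(t)),\qquad \sigma_i(t)=\psi_i(t)B_i(t,\hat x(t)).
$$
The *minimum condition* is
$$
\operatorname*{Argmin}_{w\in U_i}\sigma_i(t)w=[\hat u_i(t-0),\hat u_i(t+0)]
\quad\text{for all } i \text{ and } t\in[\tau_k,\tau_{k+1}]. \tag{$A_k$}
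$$
At $t_0$ and $T$ the right side is the single one-sided value.

For $k\ge1$ define
$$
m_k=F_{k-1}V^k_{i_k}=\partial_xV^k_{i_k}\,B_{i_k}\,(u^{k-1}_{i_k}-u^k_{i_k}),
$$
$$
D_k=F_km_k(z_k),\qquad b_k=F_{k-1}m_k(z_k),\qquad q_k=-\partial_xm_k(z_k).
$$
The function $m_k$ is the marginal cost of postponing the switching. Since $F_kV^k_{i_k}=0$, we have
$$
D_k=[F_k,F_{k-1}]V^k_{i_k}(z_k),\qquad b_k=D_k+q_k[\dot x]^k. \tag{2}
$$
The *Legendre condition* and the *second order condition* are
$$
(B_k)\quad D_k>0,\qquad\qquad (C_k)\quad b_k>0 .
$$

Suppose that $(A_k)$, $(B_k)$, $(C_k)$ hold. Then $m_k(z_k)=0$, and near $z_k$ the set $\Sigma_k=\{m_k=0\}$ is a hypersurface transversal to $F_{k-1}$ and $F_k$. For $z$ near $\Gamma_{k-1}$, let $\vartheta_k(z)$ be the signed time in which the flow of $F_{k-1}$ reaches $\Sigma_k$. We continue the construction by
$$
\pi_k(z)=e^{\vartheta_k(z)F_{k-1}}z,\qquad V_i^{k-1}=V_i^k\circ\pi_k\quad(i=1,\dots,N). \tag{3}
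$$

**Definition 3.1.** The trajectory $\mathcal T$ is *regular* if it satisfies
$$
(A_s),(B_s),(C_s),(A_{s-1}),\dots,(C_1),(A_0).
$$
The test *ends in a tie* if the first condition in this list to fail is one of the following:

- some $(A_k)$ whose left side contains its right side for all $i$ and $t$;
- some $(B_k)$ with $D_k=0$.

Note that $b_k=0$ is not a tie.

**Proposition 3.1.** *Under $(A_k)$, $(B_k)$, $(C_k)$ there are smooth functions $\gamma_j,\beta$ near $z_k$ such that*
$$
V_j^k-V_j^{k-1}=\gamma_jm_k,\qquad \gamma_{i_k}=\beta m_k,\qquad \beta(z_k)=\frac1{2b_k}. \tag{4}
$$
*On $\Sigma_k$ we have*
$$
F_{k-1}V_j^k=\gamma_jF_{k-1}m_k,\qquad F_kV_j^{k-1}=-\gamma_jF_km_k. \tag{5}
$$

*Proof.* The difference in (4) vanishes on $\Sigma_k$, and $dm_k\neq0$. This gives $\gamma_j$. Applying $F_{k-1}$ and $F_k$ gives (5). For $j=i_k$, the first identity in (5) shows that $\gamma_j=0$ on $\Sigma_k$, which gives $\beta$. Applying $F_{k-1}$ twice to $V^k_{i_k}-V^{k-1}_{i_k}=\beta m_k^2$ yields $b_k=2\beta(z_k)b_k^2$. ∎

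In particular, $\psi_{i_k}$ is continuous at $\tau_k$.

### 3.2. Necessary conditions

**Theorem 3.1.** *If a simple trajectory is generated by a stable equilibrium, then it is regular or the test ends in a tie.*

*Proof. Step 1: values.* Two equilibrium plays from $z$ are deviations from each other, so they have the same costs $W_i(z)$. By concatenation, every tail of an equilibrium play is an equilibrium play. Likewise, $W_i(z)\le W_i(z')$ whenever an $i$-deviation leads from $z$ to $z'$ and both positions are near $\Gamma$. By (E2) and Gronwall's inequality, $x^z$ stays within $O(|x-\hat x(t)|)$ of $\hat x$.

We prove by backward induction that, if all conditions with index greater than $k$ hold, then
$$
W_i=V_i^k\ \text{ for all } i,\ \text{ near each point of }\Gamma\text{ with }\tau_k<t<\tau_{k+1}. \tag{6}
$$
For $k=s$ this follows from (E3). Assume (6) for some $k$.

*Step 2: the weak inequalities.* Start at an interior point of $\Gamma_k$ and let player $i$ use $w\in U_i$ for a short time. By (E3) the rivals do not react. Step 1 and (6) give $\sigma_i(t)(w-u_i^k)\ge0$, and this extends to the closed arc. If $k<s$, the set $E_{k+1}$ consists of minimizers for player $i_{k+1}$ at the right end, by $(A_{k+1})$ and the continuity of $\psi_{i_{k+1}}$. For $k=0$ nothing more is needed.

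Let $k\ge1$, $i=i_k$ and $I=[\tau_k-\delta,\tau_k+\delta]$ with $\delta$ small. The rivals' feedbacks are constant on a thin neighborhood $\mathcal N$ of the part of $\Gamma$ over $I$. Step 1 and (6) give the following property.

> $(*)$ If $z$ is close to $\Gamma$ and $t\in I$, then $u_i^z$ minimizes $V_i^k(\tau_k+\delta,x(\tau_k+\delta))$ among the controls of player $i$ whose trajectories start at $z$ and stay in $\mathcal N$, with the other controls frozen.

Let $\hat z$ be the point of $\Gamma$ at time $\tau_k-\delta/2$. For $z$ near $\hat z$, a single switching from $u^{k-1}$ to $u^k$ at a time $\tau$ near $\tau_k$ costs
$$
\mu(z,\tau)=V_i^k\big(e^{(\tau-t)F_{k-1}}z\big),\qquad\text{with}\qquad 
\mu_\tau(z,\tau)=m_k\big(e^{(\tau-t)F_{k-1}}z\big).
$$
By $(*)$, the time $\tau_k$ minimizes $\mu(\hat z,\cdot)$ locally. Hence $m_k(z_k)=0$ and $b_k\ge0$. So the left side of $(A_k)$ contains the right side everywhere. Moreover, $m_k\ge0$ on $\Gamma_k$, whence $D_k\ge0$. Either the test ends in a tie, or $(A_k)$ and $(B_k)$ hold. Assume the latter.

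*Step 3: nearby plays switch once.* Apply Pontryagin's minimum principle to the free endpoint problem $(*)$. If $\delta$ is small and $z$ is close to $\hat z$, its adjoint variable $\psi$ is uniformly close to $\psi_i(\tau_k+0)$. By $(A_k)$, the control $u_i^z$ then takes values in $E_k$ up to time $\tau_k+\delta$.

For any control with values in this edge,
$$
\frac d{dt}\,\psi\,(F_{k-1}-F_k)=\psi\,[F_k,F_{k-1}].
$$
Here both vector fields have zero time component. By (2), the right side is close to $D_k>0$. Thus $u^z$ consists of an arc with value $u^{k-1}$ followed by an arc with value $u^k$. By (E2), the switching time satisfies $\tau(z)-\tau_k=O(|z-\hat z|)$. By $(*)$, it satisfies $\mu_\tau(z,\tau(z))=0$.

*Step 4: strictness of $b_k$.* Take $z=\hat z+(0,\xi)$ and expand the last equation:
$$
0=b_k(\tau(z)-\tau_k)-q_k\Phi\xi+O(|\xi|^2).
$$
Here $\Phi$ is the invertible transition matrix of the variational equation from $\tau_k-\delta/2$ to $\tau_k$. If $b_k=0$, it follows that $q_k=0$. Then (2) gives $b_k=D_k>0$, a contradiction. Hence $(C_k)$ holds.

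The play from any $z$ near $\hat z$ therefore switches at $\pi_k(z)$. Consequently $W_j(z)=V_j^k(\pi_k(z))=V_j^{k-1}(z)$ for every $j$. This holds for all small $\delta$, and (E3) carries the identity to the earlier points of the arc. This proves (6) for $k-1$. ∎

### 3.3. Sufficient conditions

Let $\mathcal T$ be regular. Fix a small $\delta>0$ and then a thin tube $\mathcal O$ about $\Gamma$. For $|t-\tau_k|\le\delta$, the *canonical feedback* equals $u^{k-1}$ where $m_k<0$ and $u^k$ where $m_k\ge0$. At all other times it equals $\hat u(t)$.

The surfaces $\Sigma_k$ divide $\mathcal O$ into consecutive regions $\mathcal O_0,\dots,\mathcal O_s$. Put $V_i=V_i^k$ on $\mathcal O_k$. By (3), the functions $V_i$ are locally Lipschitz.

**Theorem 3.2.** *Let $\mathcal T$ be regular.*

*(a) The canonical feedback is a stable equilibrium generating $\mathcal T$, with values $V_i$.*

*(b) Every $i$-deviation from a position near $\Gamma$, other than the play, is strictly worse for player $i$. This remains true if sliding is allowed, that is, if player $i_k$ may use any point of $E_k$ on $\Sigma_k$.*

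*(c) For every stable equilibrium generating $\mathcal T$, the plays $(x^z,u^z)$ are the canonical ones when $z$ is sufficiently near $\Gamma$.*

*Proof.* For a vertex $w\ne u_i^k$ of $U_i$, consider
$$
\omega_{i,w}^k=\partial_xV_i^k\,B_i\,(w-u_i^k).
$$
By the minimum conditions and continuity, these functions are positive on the closures of their regions, with two exceptions at each $z_k$. The exceptions concern player $i=i_k$ and the ends of $E_k$. On $\mathcal O_k$ the exceptional function is $m_k$. On $\mathcal O_{k-1}$ it is, by (4),
$$
F_kV_i^{k-1}=-m_k\,(2\beta F_km_k+m_kF_k\beta).
$$
The bracket equals $D_k/b_k>0$ at $z_k$. So both exceptional functions vanish on $\Sigma_k$ and are positive on their own sides of it.

Now take an $i$-deviation. Off the surfaces, in the region $\mathcal O_k$, we have
$$
\dot V_i=\partial_xV_i^kB_i(u_i-u_i^k)\ge0,
$$
with equality only if $u_i=u_i^k$.

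At almost every time spent on $\Sigma_k$, we have $\dot m_k=0$, and $\dot V_i$ can be computed from either $V_i^k$ or $V_i^{k-1}$. If $i=i_k$, then $\dot V_i\ge0$, with equality only for $u_i\in E_k$. If $i\ne i_k$, write the control of player $i_k$ as $\lambda u^{k-1}_{i_k}+(1-\lambda)u^k_{i_k}$. Then
$$
\begin{aligned}
\dot V_i&=\partial_xV_i^kB_i(u_i-u_i^k)+\lambda F_{k-1}V_i^k\\
&=\partial_xV_i^{k-1}B_i(u_i-u_i^k)+(1-\lambda)F_kV_i^{k-1}.
\end{aligned}
$$
By (5), at least one of $F_{k-1}V_i^k$ and $F_kV_i^{k-1}$ is nonnegative. Hence $\dot V_i\ge0$ again, with equality only for $u_i=u_i^k$.

Thus $V_i$ is nondecreasing along $i$-deviations. Suppose it is constant along one of them. Then, at almost every time spent on $\Sigma_k$, the velocity is a convex combination of $F_{k-1}$ and $F_k$. This gives $\dot m_k>0$, so such times form a null set, and the deviation is a play.

Plays cross each $\Sigma_k$ transversally. They are therefore unique, exist from all positions near $\Gamma$, and satisfy (E2). Since $V_i$ is constant along plays and $V_i(T,\cdot)=g_i$, we obtain (E1) and (b). Condition (E3) holds by construction.

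For (c), condition (E3) gives $u^z=\hat u$ outside the intervals $|t-\tau_k|\le\delta$. On such an interval, $(x^z,u^z)$ is an $i_k$-deviation from the canonical feedback, and it has property $(*)$. Comparison with the canonical play shows that $V_{i_k}$ does not increase along it. By the argument above, it is the canonical play. ∎

### 3.4. Sensitivity and global equilibria

The inequalities in the last proof show that all canonical plays starting at time $t_0$ near $\hat x(t_0)$ are regular. Their final points depend on their initial points by a local diffeomorphism, since this map is composed of passages between transversal hypersurfaces.

**Corollary 3.1.** *Let the data depend smoothly on a finite-dimensional parameter, and let $\mathcal T$ be regular for one parameter value. For nearby parameters and initial states there is a regular trajectory with the same sequence of vertices. Its switching times and costs are smooth functions of the parameter and the initial state.*

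*Proof.* Adjoin the parameter as a constant state variable. The test involves only derivatives in directions that leave the parameter fixed, so $\mathcal T$ remains regular. Apply Theorem 3.2 and the preceding remark. ∎

**Theorem 3.3.** *Suppose that $|f|\le C(1+|x|)$ on $[t_0,T]\times\mathbb R^n\times U$ and that every $\xi\in\mathbb R^n$ is the final point of a regular trajectory. Then these trajectories are the plays of a feedback on $[t_0,T]\times\mathbb R^n$, and the play from every position is an equilibrium play. Every simple trajectory generated by a stable equilibrium is one of these trajectories.*

*Proof.* We begin with the last claim. Let $\mathcal T'$ be such a trajectory, and let $\mathcal T$ be regular with the same final point. Run the test for both. By Step 2 in the proof of Theorem 3.1, each arc of $\mathcal T'$ reached by the test satisfies the minimum condition as an inclusion.

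The last vertices agree, because the minimizers at $T$ are unique. Going backward, $\mathcal T'$ cannot switch in the interior of an arc of $\mathcal T$, for the same reason. It cannot run past a switching point $z_k$ of $\mathcal T$, because $D_k>0$ makes $m_k$ negative on the backward prolongation of $\Gamma_k$. So it switches at $z_k$, necessarily along $E_k$. Induction gives $\mathcal T'=\mathcal T$.

By Theorem 3.2, the regular trajectory $x(\cdot\,;\xi)$ ending at $\xi$ is therefore unique. For nearby final points it is a canonical play. Hence $x(t;\xi)$ is continuous in $(t,\xi)$ and locally injective in $\xi$.

By invariance of domain, $x(t;\cdot)$ is a local homeomorphism. By the growth bound it is proper. It is thus a covering of $\mathbb R^n$, and hence a homeomorphism. The proper continuous bijection $(t,\xi)\mapsto(t,x(t;\xi))$ is then a homeomorphism too.

The controls and costs of these trajectories define a global feedback and global functions $V_i$. Near each position they coincide with canonical ones. Thus $V_i$ is constant along plays and nondecreasing along all $i$-deviations. ∎

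The hypothesis holds, for instance, if $f$ is independent of $x$, the $g_i$ are linear and one trajectory is regular. By Corollary 3.1 and compactness, it persists when a small multiple of any smooth compactly supported perturbation is added to such data.

## 4. Reduction of the test to linear differential equations

### 4.1. Equations and jump conditions

Let $P_i(t,\xi)$ be the Taylor polynomial of degree $p$ of $\xi\mapsto V_i^k(t,\hat x(t)+\xi)$. The equation $F_kV_i^k=0$ gives
$$
\partial_tP_i+\Big\{\partial_\xi P_i\,\big(f(t,\hat x+\xi,\hat u)-f(t,\hat x,\hat u)\big)\Big\}_p=0, \tag{7}
$$
where $\{\cdot\}_p$ denotes the Taylor polynomial of degree $p$ in $\xi$. The difference in (7) vanishes at $\xi=0$, so coefficients of higher degree do not enter. Thus (7) is a closed linear system of ordinary differential equations. Its final value is the Taylor polynomial of $g_i$.

With $Q_i=\partial_x^2V_i^k(t,\hat x(t))$, the terms of degrees one and two are
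$$
\dot\psi_i=-\psi_if_x,\qquad \dot Q_i+f_x^*Q_i+Q_if_x+\psi_if_{xx}=0. \tag{8}
$$
The second is equation (41) of Maurer, Osmolovskii (2003). For $i=i_k$, the definitions give
$$
q_k=([\dot x]^k)^*Q_i(\tau_k+0)+\psi_i[f_x]^k,\qquad 
D_k=-\dot\sigma_i(\tau_k+0)[\hat u_i]^k. \tag{9}
$$
Hence $q_k,D_k,b_k$ correspond to their $q_{k+},D^k(H),b_{k+}$. Put $c_j^k=\psi_j(\tau_k+0)[\dot x]^k$.

**Theorem 4.1.** *For a simple trajectory, the test can be performed using (7) with the following degrees:*

- *on $\Gamma_k$ with $k\ge1$, degree $r_k+1$ for player $i_k$ and degree $r_k$ for the others;*
- *on $\Gamma_0$, degree one.*

*The coefficients at $\tau_k-0$ are polynomials in $1/b_k$, the coefficients at $\tau_k+0$, and derivatives of $F_{k-1},F_k$ at $z_k$. In particular,*
$$
[\psi_j]^k=\frac{c_j^k}{b_k}\,q_k\quad(j=1,\dots,N),\qquad 
[Q_{i_k}]^k=\frac{q_k^*q_k}{b_k}. \tag{10}
$$
*The outcome depends only on derivatives of order at most $r+1$ of $a,B_i$ along $\Gamma$ and of $g_i$ at $\hat x(T)$.*

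*Proof.* By (2) and (9), these degrees suffice to check $(A_k)$, $(B_k)$, $(C_k)$. Suppose that these conditions hold, and put $p=r_k$ and $i=i_k$.

The equation $F_kV_j^k=0$ expresses the Taylor polynomial of $V_j^k$ in $(t,x)$ through its Taylor polynomial in $x$ of the same degree. Thus $m_k$ is known to order $p$. Solving $m_k(e^{\vartheta F_{k-1}}z)=0$ term by term gives $\vartheta_k$ to order $p$, and the only divisions are by $b_k$. Then (3) gives every $V_j^{k-1}$ to order $p$.

For the switching player we have
$$
V_i^{k-1}(z)=V_i^k(z)+\int_0^{\vartheta_k(z)}m_k\big(e^{\rho F_{k-1}}z\big)\,d\rho .
$$
The upper limit and the integrand both vanish at $z=z_k$, $\rho=0$. So their expansions to order $p$ determine the integral to order $p+1$.

If $k\ge2$ and $i_{k-1}=i_k$, these are the degrees required on $\Gamma_{k-1}$. Otherwise no degree greater than $p$ is required there. Finally, (5) gives $\gamma_j(z_k)=-c_j^k/b_k$, and differentiating (4) yields (10). ∎

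The test therefore uses at most $N\binom{n+r+1}{n}$ scalar linear differential equations. Together with (1) and the switching conditions $m_k(z_k)=0$, they form a closed boundary value problem for regular equilibrium trajectories.

**Corollary 4.1.** *Let $N=2$ and $g_2=-g_1$. Then the test for a simple trajectory requires only $\psi=\psi_1$ and $Q=Q_1$. Compute $q_k,D_k,b_k$ from (2) and (9) with this pair at every switching. Then $\psi$ is continuous and $[Q]^k=q_k^*q_k/b_k$. Conditions $(B_k)$ and $(C_k)$ require $D_k,b_k>0$ at switchings of player 1 and $D_k,b_k<0$ at switchings of player 2.*

*Proof.* By (3), $V_2^k=-V_1^k$ for all $k$. Apply (10) to the switching player. ∎

### 4.2. The order cannot be lowered

Let $\mathcal T$ be regular with $r\ge1$. Let $X_s(z)$ be the state reached at time $T$ by the flow of $F_s$ from $z$, minus $\hat x(T)$. Put
$$
X_{k-1}=X_k\circ\pi_k,\qquad y_k=\partial_xX_k(z_k)[\dot x]^k=-F_{k-1}X_k(z_k).
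$$
Thus $y_k$ is the effect on the final state of advancing the $k$-th switching, when the later switchings react.

Let $\kappa$ be the last switching of the first turn, and let $j(\rho)$ be the player of turn $\rho$. Define
$$
v_1=y_\kappa,\qquad v_\rho=-\sum_{k:\ r_k=\rho}\frac{c^k_{j(\rho-1)}}{b_k}\,y_k\quad(\rho=2,\dots,r). \tag{11}
$$
The matrices $\partial_xX_k(z_k)$ are invertible. So for a turn $\rho\ge2$ with a single switching, $v_\rho\ne0$ just means that this switching affects the cost of the previous mover to first order.

**Theorem 4.2.** *Let $\mathcal T$ be regular with $r\ge1$, and let $G$ be a homogeneous polynomial of degree $r+1$. Add $G(x-\hat x(T))$ to $g_{i_s}$. Then all conditions preceding $(C_\kappa)$ remain valid, and $b_\kappa$ becomes*
$$
\tilde b_\kappa=b_\kappa+\partial_{v_1}^2\partial_{v_2}\cdots\partial_{v_r}G. \tag{12}
$$
*If $v_1,\dots,v_r\ne0$, then $G$ can be chosen so that no stable equilibrium generates $\mathcal T$. In this case the existence of such an equilibrium is not determined by derivatives of order at most $r$ along $\mathcal T$.*

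*Proof.* Tildes refer to the new game. We write $O_p$ for a function that is $O(|z-z_k|^p)$. Put $G_\rho=\partial_{v_{\rho+1}}\cdots\partial_{v_r}G$, which is homogeneous of degree $\rho+1$.

We claim that for $k\ge\kappa$, with $\rho=r_k$, $p=\rho+1$ and $i=i_k$,
$$
\tilde V_i^k-V_i^k=G_\rho\circ X_k+O_{p+1},\qquad 
\tilde V_j^k-V_j^k=R_j^k\circ X_k+O_p\quad(j\ne i), \tag{13}
$$
where
$$
R_j^k=-\sum_{l>k,\ r_l=\rho}\frac{c_j^l}{b_l}\,\partial_{y_l}G_\rho .
$$
This is clear for $k=s$.

Assume (13) for some $k>\kappa$, so that $p\ge3$. Then all $\psi_j$, and also $Q_i$, are unchanged on $\Gamma_k$. Hence $(A_k)$, $(B_k)$, $(C_k)$ persist, with the same $b_k$. Applying $F_{k-1}$ to (13) gives
$$
\tilde m_k-m_k=-(\partial_{y_k}G_\rho)\circ X_k+O_p .
$$
Evaluate this at $\pi_k(z)$ and use the mean value theorem along the flow of $F_{k-1}$. We obtain
$$
\tilde\vartheta_k-\vartheta_k=b_k^{-1}(\partial_{y_k}G_\rho)\circ X_{k-1}+O_p .
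$$
Now split
$$
\tilde V_j^{k-1}-V_j^{k-1}=(\tilde V_j^k-V_j^k)\circ\tilde\pi_k+\big(V_j^k\circ\tilde\pi_k-V_j^k\circ\pi_k\big).
$$

For $j=i$, the second term is $O_{2p-2}$, because $F_{k-1}V_i^k=0$ on $\Sigma_k$. The first term is $G_\rho\circ X_{k-1}+O_{p+1}+O_{2p-2}$.

For $j\ne i$, the second term is $-c_j^k(\tilde\vartheta_k-\vartheta_k)+O_p$. The first term is $R_j^k\circ X_{k-1}+O_p+O_{2p-3}$.

Since $p\ge3$, the remainders have the orders stated in (13). They are first integrals of $F_{k-1}$, so they vanish to the same orders at $z_{k-1}$. This proves (13) for $k-1$ within a turn.

If $k$ is the first switching of its turn, the leading term just obtained for player $j(\rho-1)$ is $(\partial_{v_\rho}G_\rho)\circ X_{k-1}=G_{\rho-1}\circ X_{k-1}$. The differences for all other players are $O_{p-1}$. This is again (13) for $k-1$.

For $k=\kappa$ we have $p=2$. The adjoint variables are still unchanged, so $(A_\kappa)$ persists, and so does $(B_\kappa)$ by (2). Applying $F_{\kappa-1}$ twice to (13) gives (12).

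If all $v_\rho\ne0$, choose a linear form $\ell$ that vanishes on none of them. A suitable multiple $G$ of $\ell^{r+1}$ makes $\tilde b_\kappa$ negative. Theorem 3.1 then excludes a stable equilibrium. ∎

Cutting $G$ off on a small ball makes this perturbation arbitrarily small in the $C^r$ norm.

### 4.3. Complexity of the decision problem

We use the theorem of Valiant (1979) that computing the permanent of a square matrix with entries in $\{0,1\}$ is #P-hard.

**Theorem 4.3.** *Consider two-player games with $U_i=[0,1]$ and polynomial data, given by arithmetic formulas with rational constants. Deciding whether a given simple trajectory is generated by a stable equilibrium is #P-hard under polynomial time Turing reductions. This holds even when the initial state and switching times are rational, $f$ is independent of $x$, the test does not end in a tie, and no $b_k$ vanishes.*

*Proof.* Let $A$ be a $d\times d$ matrix with entries in $\{0,1\}$, and let $K\ge0$ be an integer. Put $r=d+1$ and $[t_0,T]=[0,r+1]$. Assign the switching time $\tau_k=k$, for $k=1,\dots,r$, to player $i_k=1$ if $k$ is odd and to $i_k=2$ if $k$ is even.

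Let $L_k$ be the Lagrange interpolation polynomials with $L_k(l)=\delta_{kl}$ for $1\le l\le r$. Put $\omega_i(t)=\prod_{k:\,i_k=i}(t-k)$. Consider the game
$$
\dot x_k=L_k(t)u_{i_k},\qquad \dot w_i=\omega_i(t)u_i+u_{3-i},\qquad g_i=w_i .
$$
Let $\hat u_i=1$ where $\omega_i<0$ and $\hat u_i=0$ where $\omega_i>0$. Choose the rational initial state for which the final state is zero.

Here each $V_i^k$ is $w_i$ plus a function of $t$. Therefore
$$
\sigma_i=\omega_i,\qquad q_k=0,\qquad b_k=D_k=|\omega_{i_k}'(k)|>0,
$$
and the trajectory is regular.

Put $\epsilon_k=[\hat u_{i_k}]^k=\pm1$. The $x$-component of $y_k$ is $\epsilon_ke_k$, and $c_j^k=\epsilon_k$ for $j\ne i_k$. So the $x$-components of the vectors (11) are $\pm e_1$ and $-e_k/b_k$ for $k\ge2$.

Add to $g_{i_r}$ the polynomial
$$
G=\lambda\,x_1^2\prod_{h=1}^d\sum_{l=1}^dA_{hl}\,x_{l+1},\qquad 
\lambda=-\frac{b_1}{2K+1}\prod_{k=2}^r(-b_k).
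$$
We have $\partial_{x_2}\cdots\partial_{x_r}G=\lambda x_1^2\operatorname{per}A$. Thus (12) gives
$$
\tilde b_1=b_1\Big(1-\frac{2\operatorname{per}A}{2K+1}\Big)\ne0 .
$$
All conditions preceding $(C_1)$ hold. If $\operatorname{per}A>K$, Theorem 3.1 excludes a stable equilibrium.

If $\operatorname{per}A\le K$, it remains to check $(A_0)$. By (13), the vector $\tilde q_1$ is a multiple of $dx_1$. By (10), only the $x_1$-component of $\psi_2$ jumps at $\tau_1$. The adjoint variables are constant on arcs, and player 2 does not act on $x_1$. So $\sigma_1$ and $\sigma_2$ are unchanged, and Theorem 3.2 applies.

A stable equilibrium therefore exists exactly when $\operatorname{per}A\le K$. The game can be written down in time polynomial in $d$ and $\log(K+2)$. Binary search on $0\le K\le d!$ computes the permanent. ∎

## 5. Simultaneous switchings

For one player, the exclusion of simultaneous switchings is a regularity assumption. In games it is essential for uniqueness. Fudenberg, Tirole (1983) found a continuum of equilibria in an investment game whose firms stop together. The next theorem gives such multiplicity on a finite horizon, in games where effort is individually costly and jointly beneficial.

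**Theorem 5.1.** *Let $U_i=[0,1]$, let $f$ satisfy the growth bound of Theorem 3.3, and suppose there is a smooth function $y(z)$ with $F(u)y=u_1+\dots+u_N$. Let $\bar u(z)$ be a smooth function with values in $[0,1)$ that vanishes for $t\ge T-\eta$, where $\eta>0$. Let $\bar V_i(z)$ be the costs from $z$ when all players use $\bar u$. Assume that everywhere*
$$
\partial_x\bar V_i\,B_i>0>\partial_x\bar V_i\,(B_1+\dots+B_N),\qquad i=1,\dots,N. \tag{14}
$$
*Let $Z$ be the set of positions reachable from a given compact set. For small $\varepsilon>0$ there are feedbacks $\varphi^\varepsilon$, taking only the values $\mathbf 0=(0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$, whose play from each $z\in Z$ is unique and is an equilibrium play. As $\varepsilon\to0$, these plays converge uniformly to the trajectories of $\bar u$.*

*Proof.* All estimates are made on a compact neighborhood of the bounded set $Z$. For $M>0$ put $\theta=t+M(Nt-y)$. Then
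$$
F(u)\theta=1+M\sum_j(1-u_j)\ge1 .
$$
At each position, consider the static game with costs $h_i(u)=F(u)\bar V_i/F(u)\theta$.

At $u=\mathbf 0$ the numerator is nonnegative by (14). Changing $u_i$ to 1 increases the numerator and decreases the denominator, so it increases $h_i$. At $u=\mathbf 1$ the cost $h_i$ is negative and independent of $M$. Changing $u_i$ to 0 gives a cost of size $O(1/M)$. Fix $M$ so large that this change also increases $h_i$ strictly.

Put
$$
Y_0=\frac{F(\mathbf 0)}{1+MN},\qquad Y_1=F(\mathbf 1),\qquad 
\lambda=\frac{\bar u}{\bar u+(1-\bar u)(1+MN)} .
$$
Then $Y_0\theta=Y_1\theta=1$, and $\bar Y=(1-\lambda)Y_0+\lambda Y_1$ is a positive multiple of $F(\bar u,\dots,\bar u)$.

Let $\varphi^\varepsilon=\mathbf 1$ where $\varepsilon k\le\theta<\varepsilon(k+\lambda)$ for some integer $k$, and let $\varphi^\varepsilon=\mathbf 0$ elsewhere. For small $\varepsilon$, both $\theta$ and $\theta-\varepsilon\lambda$ increase at a positive rate along every trajectory of (1). Each switching surface is thus met at most once. So plays are unique, and their costs $V_i^\varepsilon$ are continuous, and smooth off these surfaces.

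A play passes from the level $\theta=\varepsilon k$ to the next level by the map
$$
z\mapsto e^{(\varepsilon-\alpha)Y_0}e^{\alpha Y_1}z,\qquad\text{where}\quad \alpha=\varepsilon\lambda(e^{\alpha Y_1}z).
$$
This map equals $\mathrm{id}+\varepsilon\bar Y+O(\varepsilon^2)$ in $C^1$. An incomplete first step from any fixed level of $\theta$ equals $\mathrm{id}+O(\varepsilon)$ in $C^1$. By the discrete Gronwall inequality, a composition of $O(1/\varepsilon)$ steps differs from the flow of $\bar Y$ by $O(\varepsilon)$ in $C^1$. This proves the convergence of the plays.

Since $V_i^\varepsilon=\bar V_i$ for $t\ge T-\eta$, it also follows that $dV_i^\varepsilon-d\bar V_i=O(\varepsilon)$ on $\ker d\theta$. In a region where the plays follow $Y_l$, we have $Y_lV_i^\varepsilon=0$. Hence, in that region,
$$
dV_i^\varepsilon=d\bar V_i-(Y_l\bar V_i)\,d\theta+O(\varepsilon),
$$
and therefore
$$
F(u)V_i^\varepsilon=\big(F(u)\theta\big)\big(h_i(u)-h_i(\varphi^\varepsilon)\big)+O(\varepsilon).
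$$
For small $\varepsilon$, this is positive when player $i$ alone changes to the opposite endpoint of $U_i$. The left side is affine in $u_i$ and vanishes at $u=\varphi^\varepsilon$. Thus $V_i^\varepsilon$ is nondecreasing along all $i$-deviations. ∎

For example, let $\dot x_i=u_i$, $g_1=x_1-3x_2$, $g_2=x_2-3x_1$ and $x(t_0)=0$. By Theorem 3.3, the only simple trajectory generated by a stable equilibrium has $u\equiv\mathbf 0$ and zero costs. Yet (14) holds for every $\bar u=\bar u(t)$. So there are equilibria with simultaneous switchings whose two costs are arbitrarily close to any prescribed number in $[-2(T-t_0),0]$.

## 6. Example: capacity investment in a duopoly

The following game is in the spirit of Spence (1979). Two firms build capacity on $[0,8]$ according to $\dot x_i=u_i\in[0,1]$, with $x(0)=0$. Their costs are
$$
\begin{aligned}
J_1&=\int_0^8t\,u_1\,dt+\big[x_1(x_1+x_2-14)\big]_{t=8},\\
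J_2&=\int_0^8t\,u_2\,dt+\big[x_2(x_1+x_2-21)+\alpha(x_2-6)^3\big]_{t=8}.
\end{aligned}
$$
We test the trajectory on which both firms invest from the start, firm 1 stops at $\tau_1=3$, and firm 2 stops at $\tau_2=6$. Here $r=2$. We omit the components belonging to the integral costs, so $\sigma_i$ is $t$ plus the $i$-th component of $\psi_i$.

On the last arc, $\psi_1=(-2,3)$ and $\psi_2=(6,-6)$, so $(A_2)$ holds. At $\tau_2$ we find
$$
D_2=1,\qquad q_2=(-1,-2),\qquad b_2=3,\qquad c_1^2=-3 .
$$
By (10), $\psi_1=(-3,1)$ on the middle arc. Thus $\sigma_1=t-3$ and $\sigma_2=t-6$ there, and $(A_1)$ holds. Without the jump we would have $\sigma_1(3)=1$, so the trajectory is not an open-loop equilibrium.

Put $\eta=(3-t-x_1+x_2)/3$, which vanishes on the middle arc. Formula (3) gives
$$
V_1^1=\tfrac13x_1(2x_1+x_2-t-21)-3\alpha\eta^2
$$
up to terms of third order along that arc. Hence
$$
D_1=1,\qquad q_1=-\tfrac13(4-2\alpha,\ 1+2\alpha),\qquad b_1=\tfrac13(7-2\alpha).
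$$
This agrees with (12), where $v_1=(-1,\tfrac13)^*$ and $v_2=(0,-1)^*$.

For $\alpha<7/2$, formula (10) with $c_2^1=-6$ gives $\sigma_2=t-48/(7-2\alpha)$ on $[0,3]$. This is negative throughout exactly when $\alpha>-9/2$.

The trajectory is therefore generated by a stable equilibrium for $-9/2<\alpha<7/2$. It is generated by none for $\alpha<-9/2$ or $\alpha\ge7/2$. For $\alpha=-9/2$ the test ends in a tie. The first and second derivatives of the data along the trajectory are the same for all $\alpha$.

## 7. Conclusion

For simple bang–bang trajectories with fixed final time and free final state, the existence of a stable feedback equilibrium can be decided along the trajectory itself, barring ties. The equation for $Q$ and its rank one jumps form the second level of a hierarchy of linear equations. Two levels suffice for zero-sum games. In general $r+1$ levels suffice, and all are needed when the vectors (11) are nonzero.

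The equilibria obtained from the test are local, except under the hypothesis of Theorem 3.3. Ties, terminal constraints and singular arcs have not been treated. Theorem 5.1 shows that an extension to simultaneous switchings would need an additional selection principle to retain uniqueness.
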